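\documentclass[12pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}

\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\per}{per}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title{Deconvolution from two order statistics and one identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which ranked values and which identities must be recorded to identify the additive repeated-measurement model with $n$ independent, heterogeneous errors. For errors with positive, continuously differentiable densities on a common bounded interval, we give a complete answer. Two order statistics and the identity of one rank are necessary. They are sufficient with exactly one exception: the minimum, the maximum and the identity of the median. In that case, a counterexample shows that a source which almost always ranks highest can be indistinguishable from one which almost always ranks lowest. With no identities, even the unordered list of error distributions requires more than $\log_2 n$ order statistics. For the two highest losing bids of an ascending auction, any one identity also suffices when the error densities are positive and continuous on $[0,\infty)$. None of the results needs the group-size condition of \citet{clx}.
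\end{abstract}

\noindent\emph{Keywords}: Measurement error, Order statistics, Nonidentification, Asymmetric auctions, Permanents

\section{Introduction}\label{sec:intro}

Suppose that $n$ sources measure the same latent variable $\xi$,
\[
X_i=\xi+\eps_i,\qquad i\in\{1,\dots,n\},
\]
with independent errors whose distributions $F_1,\dots,F_n$ may all differ. Let $X_{(1)}\le\dots\le X_{(n)}$ be the ordered measurements, and let $R_{(j)}$ be the index of the source that has rank $j$. We call $R_{(j)}$ an \emph{identity}. A data set typically keeps a few of the values and a few of the identities. This paper determines which such records identify the distributions of $\xi$ and of every error.

For identically distributed errors, the problem goes back to \citet{ah}, who asked whether two order statistics can replace the two unordered measurements in the lemma of \citet{kotlarski}. \citet{clx} proved that they can when the errors have a finite endpoint and light tails. They also treated heterogeneous errors, at two additional costs.\footnote{See Theorem 3.2 and Corollary 3.2 of the version arXiv:2403.17777.} Besides $(X_{(r)},X_{(s)})$, $r<s$, the data must give the group of each of the $n-r$ sources ranked above $r$. Moreover, at least $n-r$ errors must be known to share a distribution. With unrestricted heterogeneity, the second condition forces the observed values to be the top two, and the top value is never seen in an ascending auction.

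We find the exact limit to which these data requirements can be lowered when the errors have positive, continuously differentiable densities on a common bounded interval. Two counterexamples mark the limit. The first gives two models with the same distribution of the minimum, the maximum and the \emph{entire ranking up to reversal}. For odd $n$, the two extremes and the identity of the median therefore do not identify the model. The second shows that $m$ order statistics without identities do not determine even the unordered list of error distributions when $n\ge2^m$. We then prove that the median is the only exception: \emph{every other choice of two order statistics and one identity identifies the model}. The identity need not belong to either observed value.

The identification argument depends on where the named rank lies. If it lies at or below $r$, we reweight the data to push the $r$ lowest errors to the endpoint, adapting the cross-sum argument of \citet{clx}. What remains is a mixture over the unobserved sets of sources that could occupy those ranks. \citet{clx} remove this mixture by observing more identities. We invert it, using the equality case of Alexandrov's inequality for permanents. Ranks at or above $s$ follow by reflection. For ranks between $r$ and $s$ we study nearly tied measurements, and this is where the exception appears.

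Two extensions relax the assumptions. For densities that are positive and continuous on $[0,\infty)$, one identity still suffices if its rank is at most $r$, equals $s$, or equals $s+1=n$. If all the identities used by \citet{clx} are available, their group-size condition can be deleted with no added regularity.

Several earlier results concern the model without $\xi$. An extreme value and its identity determine the distributions \citep{berman}, as do the price and the winner of an ascending auction \citep{meilijson,ah,komarova}. \citet{lamy} studies complete but anonymous bid vectors. With a latent variable, \citet{luoxiao} allow finitely many states and use an instrument or a third order statistic. \citet{luo} treats identically distributed errors by conditioning on large spacings, a device that we borrow in Lemma~\ref{lem:gap}.\footnote{For bounded errors, that device and the results just cited would give the cases $j=n$, $s\ge n-1$ of our theorem, and their reflections.} To our knowledge, neither the exception nor the result for arbitrary ranks has appeared before.

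Section~\ref{sec:examples} gives two examples. Section~\ref{sec:main} states the counterexamples and the identification results, and Section~\ref{sec:conclusion} concludes. All proofs are in the appendix.

\section{Motivating Examples}\label{sec:examples}

\begin{example}[Asymmetric ascending auction]\label{ex:auction}
Bidder $i$ values an item at $\xi+\eps_i$, where $\xi$ is a quality that the bidders see and the researcher does not. The last two dropout prices are $X_{(n-2)}$ and $X_{(n-1)}$, and the record names the winner, $R_{(n)}$. The theorem of \citet{clx} asks in addition for the type of the runner-up and for two bidders known to be alike. Corollary~\ref{cor:auction} needs neither.
\end{example}

\begin{example}[Published range]\label{ex:range}
A fixed panel of appraisers values a sequence of assets. For each asset, the lowest and the highest appraisals are published along with one name. Under the assumptions of Theorem~\ref{thm:main}, naming the second-lowest of five appraisers reveals the error distribution of all five. Naming the median appraiser need not reveal which of them tends to be too high.
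\end{example}

\section{The Model and Main Results}\label{sec:main}

\subsection{The Setup}

\begin{assumption}[Sampling process]\label{as:sampling}
The number $n\ge2$ is known, $X_i=\xi+\eps_i$ for each $i$, and $\xi,\eps_1,\dots,\eps_n$ are mutually independent.
\end{assumption}

\begin{assumption}[Errors]\label{as:errors}
For some unknown $b\in(0,\infty]$:
\begin{enumerate}[label=(\alph*),nosep]
\item each $F_i$ has a density $f_i$ that is positive and continuous on $[0,b)$ and vanishes outside $[0,b]$;
\item $b<\infty$, and each $f_i$ is positive and continuously differentiable on $[0,b]$.
\end{enumerate}
\end{assumption}

The distribution $F_\xi$ is unrestricted, and placing the lower endpoint at zero fixes the location. Part (a) imposes no tail condition, but it asks more of the densities than \citet{clx} do. Section~\ref{sec:ext} drops part (b), and then part (a).

A \emph{structure} is a pair $(F_\xi,F)$, where $F=(F_1,\dots,F_n)$. A \emph{design} is a pair $(I,J)$ of sets of ranks. Under this design the researcher knows the joint distribution of
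\[
\bigl((X_{(i)})_{i\in I},\ (R_{(j)})_{j\in J}\bigr).
\]
Two structures are \emph{equivalent} if they generate the same such distribution. A design is \emph{identifying} under given assumptions if equivalent structures that satisfy them must coincide. A tilde marks the objects of a second structure.

\begin{remark}[Groups]\label{rem:groups}
Suppose that the sources fall into known groups with identically distributed errors, and that only group labels are recorded. Given the labels and the ordered values, all compatible assignments of individuals are equally likely. The distribution of the data with individual identities is then known, so our positive results apply.
\end{remark}

\subsection{Two Counterexamples}

Fix a baseline distribution $H$ with a density $h$ as in Assumption~\ref{as:errors}(a). For $a\in\RR^n$, let $F^a$ be the vector of distributions with densities
\begin{equation}\label{eq:tilt}
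f_i^a(x)\propto e^{a_iH(x)}h(x),\qquad i=1,\dots,n .
\end{equation}
These densities satisfy whichever parts of Assumption~\ref{as:errors} the baseline does.

\begin{theorem}[Reversal]\label{thm:reversal}
If $\sum_ia_i=0$, there are error vectors $\eps$ and $\wt\eps$ on one probability space, each with independent coordinates and with marginals $F^a$ and $F^{-a}$ respectively, such that almost surely
\[
\wt\eps_{(1)}=\eps_{(1)},\qquad \wt\eps_{(n)}=\eps_{(n)},\qquad \wt R_{(j)}=R_{(n+1-j)}\quad\text{for all }j .
\]
Hence, for every $F_\xi$, the structures $(F_\xi,F^a)$ and $(F_\xi,F^{-a})$ give the same joint distribution of $X_{(1)}$, $X_{(n)}$ and the ranking up to reversal. For odd $n$, they are equivalent under the design $(\{1,n\},\{(n+1)/2\})$.
\end{theorem}

The construction reflects each sample about its own midrange, on the scale of $H$. One would expect such a data-dependent reflection to destroy independence. For the family \eqref{eq:tilt}, it only changes the sign of $a$.

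The ambiguity is as large as it can be. Take $n\ge3$, a uniform baseline, and $a=t(n-1,-1,\dots,-1)$ with $t>0$. The two structures differ even after relabeling. As $t\to\infty$, source 1 ranks highest with probability tending to one under $F^a$, and lowest with probability tending to one under $F^{-a}$. Also $\|F^a_1-F^{-a}_1\|_\infty\to1$. Any estimator of $F_1$ from these data therefore has a worst-case expected uniform error of at least $1/2$, at every sample size.

This pair meets all the distributional assumptions of \citet{clx}, including the group-size condition for $r=1$. For $r=1$, their theorem uses the group label of every rank. Theorem~\ref{thm:reversal} shows that it fails once the direction of that list is withheld.

Next we remove all identities. The labels of the error distributions are then obviously lost, but so is more.

\begin{theorem}[No identities]\label{thm:anonymous}
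Let $m\ge1$ and $n\ge2^m$. There are vectors $F$ and $\wt F$ satisfying Assumption~\ref{as:errors}, neither a permutation of the other, such that $(F_\xi,F)$ and $(F_\xi,\wt F)$ are equivalent for every $F_\xi$ and every design $(I,\emptyset)$ with $|I|\le m$.
\end{theorem}

The proof uses the classical parity construction of $m$-wise independent bits. In particular, for $n\ge4$, no pair of anonymous order statistics determines the unordered list of error distributions.

\subsection{Nonparametric Identification}

Fix $1\le r<s\le n$, and write
\[
k=s-r,\qquad U=\eps_{(r)},\qquad D=X_{(s)}-X_{(r)}=\eps_{(s)}-\eps_{(r)} .
\]
For $z>0$, let $\PP_z$ be the probability with density $e^{-zU}/\EE e^{-zU}$ relative to $\PP$. Although $U$ is unobserved, the data determine how the spacing and the identities behave under $\PP_z$. The next lemma is a Laplace-transform form of the cross-sum restriction of \citet{clx}.

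\begin{lemma}\label{lem:tilt}
Let Assumption~\ref{as:sampling} hold with nonnegative, continuously distributed errors. Two structures that are equivalent under $(\{r,s\},J)$ give the same $\PP_z$-distribution of $(D,(R_{(j)})_{j\in J})$ for every $z>0$. If also $F=\wt F$, then $F_\xi=\wt F_\xi$.
\end{lemma}

A large $z$ pushes the $r$ lowest errors to zero. To describe the limit, put
\[
c_i=f_i(0),\qquad c_A=\prod_{i\in A}c_i,\qquad \sigma_r(c)=\sum_{|A|=r}c_A .
\]

\begin{lemma}\label{lem:limit}
Under Assumptions~\ref{as:sampling} and \ref{as:errors}(a), the $\PP_z$-distribution of $(D,R_{(1)},\dots,R_{(n)})$ converges weakly, as $z\to\infty$, to the following distribution. Draw a set $B$ of $r$ sources with probability $c_B/\sigma_r(c)$, and give them ranks $1,\dots,r$ in uniformly random order. Rank the other sources by independent draws from their own distributions $F_i$, and let $D$ be the $k$th smallest of those draws.
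\end{lemma}

The limit is a mixture with $\binom nr$ components and unknown weights. An identity of rank $j\le r$ reveals only one random member of $B$. This is nevertheless enough.

\begin{lemma}\label{lem:low}
Under Assumptions~\ref{as:sampling} and \ref{as:errors}(a), the design $(\{r,s\},\{j\})$ is identifying for every $j\le r$.
\end{lemma}

The frequencies with which the sources are named determine the mixture weights. For each $y$, the $n$ probabilities of $\{R_{(j)}=i,\ D\le y\}$ are then known polynomials in $F_1(y),\dots,F_n(y)$. Their Jacobian has a zero diagonal, so diagonal dominance and convexity are unavailable. However, its entries are permanents, and Alexandrov's inequality shows that it is nonsingular on $(0,1)^n$. The solution can thus be followed uniquely from $y=0$.

For bounded errors, the latent variable can be removed without any identities, by the large-spacing argument of \citet{luo}.

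\begin{lemma}\label{lem:gap}
Under Assumptions~\ref{as:sampling} and \ref{as:errors}, two structures that are equivalent under $(\{r,s\},\{j\})$ have the same $F_\xi$ and the same distribution of $(\eps_{(r)},\eps_{(s)},R_{(j)})$.
\end{lemma}

We can then examine samples in which ranks $r$ through $s$ fall in a short interval. This handles the intermediate ranks.

\begin{lemma}\label{lem:middle}
Under Assumptions~\ref{as:sampling} and \ref{as:errors}, the design $(\{r,s\},\{j\})$ is identifying whenever $r<j<s$ and $(r,j,s)\ne(1,(n+1)/2,n)$.
\end{lemma}

Together with the counterexamples, these lemmas classify all designs.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:sampling} and \ref{as:errors}, a design $(I,J)$ is identifying if and only if
\[
|I|\ge2,\qquad |J|\ge1,\qquad\text{and}\qquad (I,J)\ne\bigl(\{1,n\},\{(n+1)/2\}\bigr).
\]
\end{theorem}

\subsubsection*{Discussion of the Exception}

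Suppose that $r<j<s$ and that the errors of ranks $r$ through $s$ are nearly tied at $x$. If some source is left out of the tie, the identity $R_{(j)}$ tells us who tends to be in it, which carries information on the levels $f_i(x)$. If $(r,s)=(1,n)$, everyone is in the tie and the levels cancel. The slopes $g_i=f_i'/f_i$ then take over. With $\bar g$ denoting their average,
\begin{equation}\label{eq:slope}
\PP\bigl(R_{(j)}=i \,\big|\, x<\eps_{(1)},\ \eps_{(n)}\le x+\delta\bigr)
=\frac1n+\delta\Bigl(\frac j{n+1}-\frac12\Bigr)\frac{g_i(x)-\bar g(x)}{n-1}+o(\delta).
\end{equation}
The coefficient of the slopes vanishes only at the median. Theorem~\ref{thm:reversal} shows that neither higher-order terms nor longer intervals can make up for this loss.

\subsection{Extensions}\label{sec:ext}

We first allow the errors to be unbounded above, with arbitrary tails.

\begin{theorem}\label{thm:unbounded}
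Under Assumptions~\ref{as:sampling} and \ref{as:errors}(a), the design $(\{r,s\},\{j\})$ is identifying if $j\le r$, if $j=s$, or if $j=s+1=n$.
\end{theorem}

In Example~\ref{ex:auction}, these three cases exhaust the ranks.

\begin{corollary}\label{cor:auction}
Let $n\ge3$. Under Assumptions~\ref{as:sampling} and \ref{as:errors}(a), the distribution of $(X_{(n-2)},X_{(n-1)},R_{(j)})$ identifies $F_\xi,F_1,\dots,F_n$, for any single rank $j$.
\end{corollary}

Finally, the regularity of the densities is needed only to economize on identities.

\begin{theorem}\label{thm:nogroup}
Let Assumption~\ref{as:sampling} hold, and let $F_1,\dots,F_n$ be continuous, with lower endpoint $0$ and a common upper endpoint $b\le\infty$. Then the design $(\{r,s\},\{r+1,\dots,n\})$ is identifying.
\end{theorem}

By Remark~\ref{rem:groups}, the heterogeneous-error theorem of \citet{clx} therefore holds without its group-size and light-tail conditions. The proof reduces the problem to the autopsy model of \citet{meilijson}, for which we give a direct argument.

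\section{Conclusion}\label{sec:conclusion}

For heterogeneous errors with positive, continuously differentiable densities on a common bounded interval, the smallest identifying record consists of two ranked values and one identity. All such records work except the two extremes with the identity of the median. Three questions remain open here. We have not settled the unbounded case for ranks outside Theorem~\ref{thm:unbounded}, nor the one-identity problem for densities that vanish at the endpoint. We also do not know whether the pairs in Theorem~\ref{thm:reversal} are the only failures of the exceptional design.

\appendix
\numberwithin{equation}{section}

\section{Proofs}

Let $\ee_i$ be the $i$th unit vector of $\RR^n$, $\one$ the vector of ones, and $\one_A$ the indicator vector of a set $A$. Put $f=(f_1,\dots,f_n)$ and $\bar F=\one-F$. The permanent of $v^1,\dots,v^n\in\RR^n$ is
\[
\per(v^1,\dots,v^n)=\sum_{\pi}\prod_{l=1}^n v^l_{\pi(l)},
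\]
where $\pi$ runs over all permutations. It is symmetric and multilinear. We write $v[m]$ for $m$ copies of $v$. The use of permanents for heterogeneous order statistics is due to \citet{vv}. The letter $K$ denotes a constant that may change from line to line.

Under Assumption~\ref{as:errors}(a), $b$ is the upper endpoint of the distribution of $D$. Structures that are equivalent under a design with two order statistics therefore share the same $b$.

\subsection{Supplementary Results}

Part (b) of the first lemma is the known fact that inclusion probabilities determine the weights in conditional Poisson sampling \citep{cdl}.

\begin{lemma}\label{lem:subsets}
Let $1\le m<n$.
\begin{enumerate}[label=(\alph*),nosep]
\item The vectors $\one_A$ with $|A|=m$ span $\RR^n$.
\item The map $\Pi_m(c)=\sum_{|A|=m}c_A\one_A$ is one-to-one on $(0,\infty)^n$. If $\Pi_m(c)$ and $\Pi_m(\wt c)$ are proportional, then so are $c$ and $\wt c$.
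\end{enumerate}
\end{lemma}

\begin{proof}
The span contains every $\ee_i-\ee_l$ and a vector with nonzero coordinate sum, which gives (a). With $\theta_i=\log c_i$, the map $\Pi_m$ is the gradient of $\sum_{|A|=m}\exp(\theta^\top\one_A)$. By (a), the Hessian $\sum_Ac_A\one_A\one_A^\top$ is positive definite, so the gradient is one-to-one. The last claim follows because $\Pi_m$ is homogeneous of degree $m$.
\end{proof}

\begin{lemma}\label{lem:alex}
If $v^1,\dots,v^{n-2}$ have positive coordinates, then the matrix with entries $M_{il}=\per(\ee_i,\ee_l,v^1,\dots,v^{n-2})$ is nonsingular.
\end{lemma}

\begin{proof}
Alexandrov's inequality for permanents \citep[see][]{egorychev,vanlint} states that, for $u$ with positive coordinates and any $w\in\RR^n$,
\[
(u^\top Mw)^2\ge(u^\top Mu)(w^\top Mw),
\]
with equality only if $w$ is a multiple of $u$. If $Mw=0$, both sides vanish for $u=\one$. Thus $w$ is a multiple of $\one$. Since $M\one$ has positive coordinates, $w=0$.
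\end{proof}

The next lemma gives uniqueness for a system of differential equations that may be singular at the origin.

\begin{lemma}\label{lem:ode}
Let $2\le s\le n$, and let $\alpha,\beta,\gamma$ be nonnegative integers with $\alpha+\beta+\gamma=s-1$ and $\beta+\gamma+1<n$. For $c\in(0,\infty)^n$, define
\[
G_i(p,u,v)=p_i\per\bigl(\ee_i,c[\alpha],u[\beta],p[\gamma],v[n-s]\bigr),\qquad i=1,\dots,n .
\]
Let $F,\wt F:[0,b)\to\RR^n$ have continuous, coordinatewise positive derivatives $f,\wt f$, with $F(0)=\wt F(0)=0$ and $f(0)=\wt f(0)=c$. If $s<n$, suppose also that their coordinates are less than one. If
\[
G(f,F,\one-F)=G(\wt f,\wt F,\one-\wt F)\quad\text{on }(0,b),
\]
then $F=\wt F$.
\end{lemma}

\begin{proof}
\textbf{Step 1: near the origin.} Let $V_{il}=c_ic_l\per(\ee_i,\ee_l,c[s-2],\one[n-s])$, and let $W$ be the diagonal matrix of the row sums of $V$. Put $\kappa=(s-2)!\,(n-s)!$. Then $V_{ii}=0$, and for $i\ne l$ the entry $V_{il}$ is $\kappa$ times the sum of $c_A$ over the $s$-sets $A$ containing $i$ and $l$. Hence
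\[
w^\top(W+tV)w=\kappa\sum_{|A|=s}c_A\Bigl[(s-1-t)\sum_{i\in A}w_i^2+t\Bigl(\sum_{i\in A}w_i\Bigr)^2\Bigr].
\]
This form is positive definite for $0\le t\le\beta+\gamma$. That is clear if $t<s-1$. If $t=s-1$, then $s=\beta+\gamma+1<n$, and Lemma~\ref{lem:subsets}(a) applies. Thus both $\Omega=W+\gamma V$ and $\Omega+\beta V$ are positive definite. At the point $(p,u,v)=(c,c,\one)$, multilinearity gives
\[
c_l\,\frac{\partial G_i}{\partial p_l}=\Omega_{il},\qquad c_l\,\frac{\partial G_i}{\partial u_l}=\beta V_{il}.
\]

Dividing the hypothesis by $x^\beta$ yields $G(f,F/x,\one-F)=G(\wt f,\wt F/x,\one-\wt F)$. Both arguments tend to $(c,c,\one)$ as $x\downarrow0$. Set
\[
w_i(x)=\frac{F_i(x)-\wt F_i(x)}{c_ix},
\]
so that $w(x)\to0$. The $i$th coordinates of the three arguments differ by $c_i(xw_i'+w_i)$, $c_iw_i$ and $-c_ixw_i$, respectively. Integrating the derivative of $G$ along the segment between the arguments gives
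\[
(\Omega+o(1))(xw'+w)+(\beta V+o(1))w=0,
\]
where each $o(1)$ is a matrix. Therefore $x\,\Omega w'=-(\Omega+\beta V+o(1))w$, and so $w^\top\Omega w$ is nonincreasing for small $x$. It is nonnegative and tends to zero at the origin. Hence $F=\wt F$ near the origin.

\textbf{Step 2: continuation.} Suppose $F=\wt F$ on $[0,x_0]$, with $0<x_0<b$. Then $f(x_0)=\wt f(x_0)$. At $u=F(x_0)$ and $v=\one-F(x_0)$, expanding the permanent gives
\[
G(p,u,v)=\sum_{|A|=\gamma+1}\omega_A\,p_A\one_A,
\]
with coefficients $\omega_A>0$ that do not depend on $p$. The Jacobian with respect to $\log p$ is $\sum_A\omega_Ap_A\one_A\one_A^\top$. It is nonsingular by Lemma~\ref{lem:subsets}(a), since $\gamma+1<n$. Integrating along the segment as before gives $|f-\wt f|\le K|F-\wt F|$ near $x_0$. By Gr\"onwall's inequality, $F=\wt F$ on an interval extending beyond $x_0$. Hence $F=\wt F$ on $[0,b)$.
\end{proof}

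\subsection{Proofs of Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:reversal}]
Let $\eps$ have independent coordinates with marginals $F^a$, and put $Z_i=H(\eps_i)$. Then $Z$ has density proportional to $\exp(a^\top u)$ on $[0,1]^n$. Define
\[
\rho(u)=\bigl(\min_iu_i+\max_iu_i\bigr)\one-u .
\]
This map is an involution of the cube. It preserves the minimum and the maximum and reverses the ranking. On the set where $u_p$ is the minimum and $u_q$ the maximum, it agrees with the linear map $u\mapsto(u_p+u_q)\one-u$. That map is its own inverse, so its determinant is $\pm1$. Thus $\rho$ preserves Lebesgue measure.

Since $a^\top\one=0$, we have $a^\top\rho(u)=-a^\top u$. It follows that $\rho(Z)$ has density proportional to $\exp(-a^\top u)$ on the cube. The variables $\wt\eps_i=H^{-1}(\rho_i(Z))$ are therefore independent with marginals $F^{-a}$. They have the stated relation to $\eps$ because $H^{-1}$ is strictly increasing. Adding the same independent $\xi$ to both vectors gives the remaining claims, as reversal fixes the median rank.
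\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:anonymous}]
Choose nonzero smooth functions $\phi_0,\dots,\phi_m$ with disjoint supports in $(0,1)$ and $|\phi_l'|\le1/2$. For $\theta\in\{0,1\}^{m+1}$, let
\[
H_\theta(x)=x+\sum_{l=0}^m\theta_l\phi_l(x),\qquad x\in[0,1].
\]
These are distinct distribution functions with smooth positive densities. Let $F$ list the $2^m$ functions $H_\theta$ with $\sum_l\theta_l$ even, and let $\wt F$ list those with $\sum_l\theta_l$ odd. Complete both lists with $n-2^m$ uniform distributions. Neither list is a permutation of the other.

Fix $I$ with $|I|\le m$ and points $(x_i)_{i\in I}$. The event $\{\eps_{(i)}\le x_i\text{ for all }i\in I\}$ depends only on how many errors lie at or below each $x_i$. Its probability thus depends only on the unordered list of the vectors $(F_q(x_i))_{i\in I}$, $q=1,\dots,n$. Some $\phi_l$ vanishes at all the $x_i$, since there are $m+1$ disjoint supports. Flipping $\theta_l$ maps the even $\theta$ bijectively to the odd $\theta$ and changes none of these vectors. So $(\eps_{(i)})_{i\in I}$ has the same distribution under $F$ and $\wt F$. Adding $\xi$ preserves the equality.
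\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tilt}]
We use the following fact. A function that is continuous on $\{\Re z\ge0\}$, holomorphic in its interior, and zero on an interval of the imaginary axis is identically zero. Indeed, its extension by zero across the interval is holomorphic by Morera's theorem.

Let $Y=(D,(R_{(j)})_{j\in J})$, which is a function of the errors alone. For a Borel set $S$ and $\Re z\ge0$, put $L_S(z)=\EE[e^{-zU};Y\in S]$ and $L(z)=\EE e^{-zU}$. Let $\psi$ be the characteristic function of $\xi$. Computing $\EE[e^{itX_{(r)}};Y\in S]$ under each structure gives
\begin{equation}\label{eq:chf}
\psi(t)L_S(-it)=\wt\psi(t)\wt L_S(-it),\qquad \psi(t)L(-it)=\wt\psi(t)\wt L(-it),\qquad t\in\RR .
\end{equation}
Neither $\psi$ nor $\wt\psi$ vanishes near zero. Hence $L_S\wt L-\wt L_SL$ vanishes on an interval of the imaginary axis, and thus everywhere. For real $z>0$, this says that $\PP_z(Y\in S)=L_S(z)/L(z)$ is the same under both structures.

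If $F=\wt F$, then $(\psi(t)-\wt\psi(t))L(-it)=0$ for all $t$. Since $L(0)=1$, the fact above shows that $L(-it)\ne0$ on a dense set. By continuity, $\psi=\wt\psi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
Fix distinct sources $i_1,\dots,i_r$, and let $B$ be the set that they form. Let $Z$ be the $k$th smallest error outside $B$, and let $\pi$ be the ranking of the errors outside $B$. For a bounded function $\varphi$ that is continuous in its first argument,
\[
\EE\bigl[e^{-zU}\varphi(D,\pi);\ R_{(1)}=i_1,\dots,R_{(r)}=i_r\bigr]
=\int_{0<x_1<\dots<x_r}e^{-zx_r}\chi(x_r)\prod_{l=1}^rf_{i_l}(x_l)\,dx,
\]
where $\chi(x)=\EE[\varphi(Z-x,\pi);\ \min_{i\notin B}\eps_i>x]$. By dominated convergence, $\chi(x)\to\EE\varphi(Z,\pi)$ as $x\downarrow0$. For any $\delta>0$, the region $x_r>\delta$ contributes $O(e^{-z\delta})$. Moreover, $\int_{0<x_1<\dots<x_r}e^{-zx_r}dx=z^{-r}$. Thus $z^r$ times the display tends to $c_B\,\EE\varphi(Z,\pi)$. Taking $\varphi=1$ and summing over the tuples gives $z^r\EE e^{-zU}\to r!\,\sigma_r(c)$. The ratio of the two limits is the claim.
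\end{proof}

Write $\PP_\infty$ for the limit in Lemma~\ref{lem:limit}. By Lemma~\ref{lem:tilt}, structures that are equivalent under $(\{r,s\},\{j\})$ have the same functions
\[
Q_i(y)=\PP_\infty(R_{(j)}=i,\ D\le y),\qquad i=1,\dots,n .
\]
By the same lemma, the proofs below need only establish $F=\wt F$.

\begin{proof}[Proof of Lemma~\ref{lem:low}]
For $u\in[0,1]^n$, consider independent trials with success probabilities $u_1,\dots,u_n$. Let $\Gamma_B(u)$ be the probability of at least $k$ successes outside $B$. Since $j\le r$, Lemma~\ref{lem:limit} gives $Q(y)=\Phi(F(y))$, where
\[
\Phi_i(u)=\frac1{r\sigma_r(c)}\sum_{|B|=r,\ B\ni i}c_B\,\Gamma_B(u).
\]
In particular, $Q(\infty)$ is proportional to $\Pi_r(c)$. By Lemma~\ref{lem:subsets}(b), $\wt c=\lambda c$ for some $\lambda>0$. Rescaling $c$ does not change $\Phi$, so
\begin{equation}\label{eq:Phi}
\Phi(F(y))=\Phi(\wt F(y))\qquad\text{for all }y .
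\end{equation}

If $l\in B$, then $\partial\Gamma_B/\partial u_l=0$. Otherwise this derivative is the probability of exactly $k-1$ successes, and hence $n-s$ failures, outside $B\cup\{l\}$. Consequently,
\[
\frac{\partial\Phi_i}{\partial u_l}(u)=\frac{c_i\per\bigl(\ee_i,\ee_l,c[r-1],u[k-1],(\one-u)[n-s]\bigr)}{r!\,(k-1)!\,(n-s)!\,\sigma_r(c)} .
\]
By Lemma~\ref{lem:alex}, this Jacobian is nonsingular on $(0,1)^n$. So is the matrix $M_0$ obtained by replacing $u$ with $c$ and $\one-u$ with $\one$.

As $y\downarrow0$, we have $F(y)=y(c+o(1))$ and $\wt F(y)=y(\lambda c+o(1))$. The average of the Jacobian over the segment joining these points is therefore
\[
y^{k-1}\Bigl(M_0\int_0^1(1-t+t\lambda)^{k-1}dt+o(1)\Bigr),
\]
which is nonsingular for small $y$. By \eqref{eq:Phi}, $F(y)=\wt F(y)$ for small $y$.

The set $\{y\in(0,b):F(y)=\wt F(y)\}$ is thus nonempty, and it is relatively closed. It is also open, because $F(y)\in(0,1)^n$, the map $\Phi$ is locally one-to-one there, and $F$ and $\wt F$ are continuous. Hence it is all of $(0,b)$.
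\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
The event $\{D>b-\delta\}$ has positive probability, is independent of $\xi$, and implies $0\le U<\delta$. The conditional distribution of $X_{(r)}$ given this event converges weakly to $F_\xi$ as $\delta\downarrow0$. Thus $F_\xi=\wt F_\xi$. By \eqref{eq:chf}, $L_S(-it)=\wt L_S(-it)$ for small $t$. Both sides are entire because $U$ is bounded, so they agree for all $t$. As $S$ is arbitrary, $(U,D,R_{(j)})$ has the same distribution under both structures.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:middle}]
By Lemma~\ref{lem:gap}, equivalent structures agree on
\[
q_i(x,\delta)=\PP\bigl(x<\eps_{(r)},\ \eps_{(s)}\le x+\delta,\ R_{(j)}=i\bigr),\qquad 0<x<x+\delta<b .
\]

\textbf{Case 1: $s<n$.} Up to an event of probability $O(\delta^{k+2})$, the first two conditions mean that exactly $r-1$ errors lie below the interval $(x,x+\delta]$, $k+1$ lie in it, and $n-s$ lie above it. The order of those in the interval is asymptotically uniform, since the densities are continuous and positive. Hence
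\[
\lim_{\delta\downarrow0}\frac{q_i(x,\delta)}{\delta^{k+1}}
=\frac{f_i(x)\per\bigl(\ee_i,F(x)[r-1],f(x)[k],\bar F(x)[n-s]\bigr)}{(r-1)!\,(k+1)!\,(n-s)!}.
\]
After division by $x^{r-1}$, the numerator tends to the $i$th coordinate of $(s-1)!\,(n-s)!\,\Pi_s(c)$ as $x\downarrow0$. Lemma~\ref{lem:subsets}(b) gives $c=\wt c$. Lemma~\ref{lem:ode}, with $(\alpha,\beta,\gamma)=(0,r-1,k)$, then gives $F=\wt F$.

\textbf{Case 2: $s=n$ and $r>1$.} Consider the reflected measurements
\begin{equation}\label{eq:reflect}
-X_i=(-\xi-b)+(b-\eps_i).
\end{equation}
They satisfy Assumptions~\ref{as:sampling} and \ref{as:errors}, and each rank $l$ becomes $n+1-l$. The observed values now have ranks $1$ and $n+1-r<n$, so Case 1 applies.

\textbf{Case 3: $(r,s)=(1,n)$ and $j\ne(n+1)/2$.} We first prove \eqref{eq:slope}. Conditional on all errors lying in $(x,x+\delta]$, the variables $t_l=(\eps_l-x)/\delta$ have joint density
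\[
1+\delta\sum_lg_l(x)\bigl(t_l-\tfrac12\bigr)+o(\delta),
\]
uniformly on the unit cube. Put $\mu=j/(n+1)-1/2$. Under the uniform distribution on the cube, the ranking is uniform and independent of the order statistics. Under that distribution,
\[
\EE\bigl[t_i-\tfrac12;\ R_{(j)}=i\bigr]=\frac\mu n,\qquad
\sum_l\EE\bigl[t_l-\tfrac12;\ R_{(j)}=i\bigr]=0 .
\]
By symmetry, each term with $l\ne i$ equals $-\mu/(n(n-1))$. The coefficient of $\delta$ in the conditional probability of $\{R_{(j)}=i\}$ is therefore $\mu(g_i-\bar g)/(n-1)$, which proves \eqref{eq:slope}.

Since $\mu\ne0$, the two structures share the functions $g_i-\bar g$. They also share $\prod_if_i(x)=\lim_{\delta\downarrow0}\delta^{-n}\sum_iq_i(x,\delta)$, whose logarithmic derivative is $n\bar g$. Thus they share each $g_i=f_i'/f_i$. As densities integrate to one, $f_i=\wt f_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
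\emph{Sufficiency.} Under the stated conditions, we can choose $r<s$ in $I$ and $j\in J$ with $(r,j,s)\ne(1,(n+1)/2,n)$. It suffices to show that $(\{r,s\},\{j\})$ is identifying. If $j\le r$, use Lemma~\ref{lem:low}. If $j\ge s$, use the same lemma after the reflection \eqref{eq:reflect}. If $r<j<s$, use Lemma~\ref{lem:middle}.

\emph{Necessity.} Theorem~\ref{thm:reversal}, with a uniform baseline and $a\ne0$, excludes the exceptional design. If $J=\emptyset$, exchanging two different error distributions gives an equivalent structure. Finally, let $I\subseteq\{r\}$. Take two structures, each with identically distributed errors, whose error distributions differ. Give $\xi$ the distribution of $\wt\eps_{(r)}$, and give $\wt\xi$ that of $\eps_{(r)}$. Then $X_{(r)}$ has the same distribution in both. In both, the ranking is uniform and independent of $X_{(r)}$. The structures are therefore equivalent for every $J$.
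\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unbounded} and Corollary~\ref{cor:auction}]
The case $j\le r$ is Lemma~\ref{lem:low}.

\textbf{The case $j=s$.} By Lemma~\ref{lem:limit}, on $(0,b)$,
\begin{equation}\label{eq:Qs}
Q_i'=\frac{f_i\per\bigl(\ee_i,c[r],F[k-1],\bar F[n-s]\bigr)}{r!\,(k-1)!\,(n-s)!\,\sigma_r(c)} .
\end{equation}
Suppose $s<n$. The limit of $Q'(y)/y^{k-1}$ at zero is a known positive multiple of $\Pi_s(c)/\sigma_r(c)$. By Lemma~\ref{lem:subsets}(b), $\wt c=\lambda c$, and homogeneity gives $\lambda^k=1$. So $c=\wt c$, and Lemma~\ref{lem:ode} applies with $(\alpha,\beta,\gamma)=(r,k-1,0)$.

Suppose $s=n$, and put $u_i=F_i/c_i$. Then \eqref{eq:Qs} reads
\[
Q_i'=\kappa\,u_i'\per\bigl(\ee_i,\one[r],u[k-1]\bigr),
\]
with a constant $\kappa>0$ that depends on $c$ but not on $i$. Since $u'(0)=\one$, we have $Q_i'(y)/y^{k-1}\to\kappa\,(n-1)!$, so both structures have the same $\kappa$. Apply Lemma~\ref{lem:ode} to $u$ and $\wt u$, with the same $(\alpha,\beta,\gamma)$ and with $\one$ in place of $c$. This gives $u=\wt u$. Letting $y\uparrow b$ gives $c=\wt c$, and hence $F=\wt F$.

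\textbf{The case $j=s+1=n$.} Define
\[
\Psi_i(u)=\frac1{\sigma_r(c)}\sum_{|B|=r,\ B\not\ni i}c_B\prod_{l\notin B\cup\{i\}}u_l
=\frac{\per(\ee_i,c[r],u[k])}{r!\,k!\,\sigma_r(c)} .
\]
Lemma~\ref{lem:limit} gives $dQ_i=(1-F_i)\,d\Psi_i(F)$. As $y\downarrow0$, $Q_i(y)/y^k$ tends to a known positive multiple of $\prod_{l\ne i}c_l/\sigma_r(c)$. Ratios of these limits determine $c$ up to scale. The limits are homogeneous of degree $k$, so they fix the scale as well. Thus $c=\wt c$, and for $y<b$,
\begin{equation}\label{eq:winner}
\Psi_i(F(y))-\Psi_i(\wt F(y))=\int_0^y\Bigl(\frac1{1-F_i}-\frac1{1-\wt F_i}\Bigr)dQ_i .
\end{equation}
The Jacobian of $\Psi$ is a positive multiple of the matrix $\per(\ee_i,\ee_l,c[r],u[k-1])$. It is homogeneous of degree $k-1$ in $u$, and nonsingular for positive $u$ by Lemma~\ref{lem:alex}.

Let $\Delta(y)=\sup_{x\le y}|F(x)-\wt F(x)|$. For small $y$, the left side of \eqref{eq:winner} has norm at least $y^{k-1}|F(y)-\wt F(y)|/K$, while the right side has norm at most $Ky^k\Delta(y)$. Hence $\Delta(y)\le Ky\Delta(y)$, and $\Delta$ vanishes near zero. Now suppose $\Delta(y_0)=0$ with $0<y_0<b$. Local invertibility of $\Psi$ at $F(y_0)$ and \eqref{eq:winner} give $\Delta(y)\le K(y-y_0)\Delta(y)$ for $y$ slightly above $y_0$. So $\Delta$ vanishes beyond $y_0$, and therefore on $[0,b)$.

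The corollary is the case $(r,s)=(n-2,n-1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nogroup}]
For a set $A$ of sources, write $F_A=\prod_{i\in A}F_i$ and $\bar F_A=\prod_{i\in A}(1-F_i)$. Fix a set $T$ of $n-r$ sources, and condition $\PP_z$ on the observed event $\{R_{(r+1)},\dots,R_{(n)}\}=T$. Then $U$ has distribution proportional to $e^{-zx}\bar F_T(x)\,dF_{T^c}(x)$. This measure charges every neighborhood of zero, so $U\to0$ in probability as $z\to\infty$. Given $U=x$, the errors in $T$ are independent and conditioned to exceed $x$. By Lemma~\ref{lem:tilt}, equivalent structures therefore share the unconditional joint distribution of the ranking of $(\eps_i)_{i\in T}$ and its $k$th smallest value $Z$. It suffices to deduce that $F_i=\wt F_i$ for $i\in T$.

If $k=|T|$, let $Q_i(y)=\PP(Z=\eps_i\le y)$. Then $\sum_{i\in T}Q_i=F_T$, and $-\log F_i(y)=\int_y^\infty dQ_i/F_T$ for $y>0$. This determines $F_i$.

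If $k<|T|$, take any $k$-set $A\subset T$. Let $Q_A(y)$ be the probability that $Z\le y$ and that $A$ holds the $k$ smallest errors in $T$. The function $Q_A$ is continuous, and for $0<y<b$,
\[
F_A(y)=\int_0^y\frac{dQ_A}{\bar F_{T\setminus A}}\ \ge\ Q_A(y)>0 .
\]
Put $\Delta(y)=\sup_{x\le y}\max_{i\in T}|F_i(x)-\wt F_i(x)|$, and suppose $\Delta(y_0)=0$ with $0\le y_0<b$. For $y$ slightly above $y_0$, the display holds for both structures and gives
\[
\bigl|\log F_A(y)-\log\wt F_A(y)\bigr|\le K\Delta(y)\Bigl(1-\frac{Q_A(y_0)}{Q_A(y)}\Bigr).
\]
By Lemma~\ref{lem:subsets}(a), applied within $T$, each $\log F_i$ is a fixed linear combination of the $\log F_A$. Hence
\[
|F_i(y)-\wt F_i(y)|\le K\Delta(y)\,\max\{F_i(y),\wt F_i(y)\}\,\max_A\Bigl(1-\frac{Q_A(y_0)}{Q_A(y)}\Bigr).
\]
Both maxima are at most one. As $y\downarrow y_0$, the first tends to zero if $y_0=0$, and the second tends to zero if $y_0>0$. In either case $\Delta(y)\le\Delta(y)/2$ for $y$ slightly above $y_0$, so $\Delta$ vanishes beyond $y_0$. Since $\Delta(0)=0$, it vanishes on $[0,b)$, which completes the proof.
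\end{proof}

\end{document}
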